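\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{The Exact Worst-Case Rate of the Proximal Gradient Method with Short Steps under the Generalized Polyak--{\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines the exact worst-case linear convergence rate of the proximal gradient method for convex composite problems that satisfy a Polyak--{\L}ojasiewicz inequality in terms of the proximal gradient norm. If the smooth term is $L$-smooth, the inequality holds with constant $\eta<L$, and the step size satisfies $t\le 1/L$, then each step multiplies the objective gap by at most
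$$1-2\eta t+2\eta^2\,\frac{\ee^{(L-\eta)t}-1-(L-\eta)t}{(L-\eta)^2}.$$
For every $N$, we construct a problem on the nonnegative orthant of $\RR^{N+1}$ that attains this factor in each of $N$ consecutive steps. The factor lies strictly between the exact rate $(1-\eta t)^2$ of the smooth case and the bound $(1-\eta t)/(1+\eta t)$ of Zhang and Zhang.
\end{abstract}

\noindent\textbf{Keywords} linear convergence $\cdot$ proximal gradient method $\cdot$ Polyak--{\L}ojasiewicz inequality $\cdot$ lower bound

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 90C22 $\cdot$ 90C60

\section{Introduction}

The proximal gradient (PG) method minimizes $f+g$, where $f$ is convex and $L$-smooth and $g$ is convex, by alternating a gradient step on $f$ with a proximal step on $g$. For strongly convex $f$, its exact worst-case rates were found in \cite{thg18,zz}. Zhang and Zhang \cite{zz} also replaced strong convexity by a generalized Polyak--{\L}ojasiewicz (PL) inequality, in which the proximal gradient norm controls the objective gap with a constant $\eta$. From a refined descent lemma, they obtained the contraction factor $\frac{1-\eta t}{1+\eta t}$ for step sizes $t\le 1/L$. Kong, Jiang and He \cite{kjh} treated longer steps by performance estimation, and arrived at the same factor for $t\le 1/L$. Recently, Cortild and Ketels \cite{ck} settled two neighboring cases for $t\le1/L$. The exact factor is $(1-\eta t)^2$ when $g\equiv0$, and it is $(1+\eta t)^{-2}$ under the weaker subgradient form of the PL inequality. Both are attained by one-dimensional quadratics. Since $(1+\eta t)^{-2}>\frac{1-\eta t}{1+\eta t}$, these results only locate the rate in the setting of \cite{zz} between $(1-\eta t)^2$ and $\frac{1-\eta t}{1+\eta t}$. This leads us to ask how far the bound of \cite{zz} can be improved.

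We answer this question for all $0<\eta\le L$, all $0<t\le 1/L$ and every number of iterations, the worst case being taken over all dimensions. For $\eta<L$, neither end of the interval is correct, and the exact factor contains an exponential. The upper bound comes from a differential inequality on the segment between two iterates. The use of the PL inequality away from the iterates is in the spirit of \cite{rht,ck}, although the points and the estimates are different. The main work is the lower bound. A worst case for one step need not be repeatable, as emphasized in \cite{hl}, and the PL inequality has to be verified on the whole domain. Our example repeats the worst case by turning the gradient toward a new coordinate at every step. As consequences, we obtain the exact asymptotic rate of the proximal gradient norm in the same setting, and we show that for algebraic parameters with $\eta<L$, no finite semidefinite program with algebraic data has the exact rate as its value.

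\section{Notations and preliminaries}

\subsection{Notations and definitions}

We equip $\RR^n$ with the standard inner product and norm. Inequalities between vectors and the positive part $x_+=\max\{x,0\}$ are understood coordinatewise, and $\RR^n_+=\{x:x\ge0\}$. The indicator function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. As in \cite{zz}, we write
\begin{itemize}
\item $\cF^{1,1}_L(\RR^n)$ for the convex functions on $\RR^n$ with $L$-Lipschitz gradient;
\item $\Gamma_0(\RR^n)$ for the proper closed convex functions from $\RR^n$ to $(-\infty,+\infty]$.
\end{itemize}
For $0<\eta\le L$ and $0<t\le 1/L$, define
\begin{equation}\label{eq:rho}
\rho:=1-2\eta t+2\eta^2t^2\,h\big((L-\eta)t\big),\qquad
h(z):=\sum_{i\ge0}\frac{z^i}{(i+2)!}.
\end{equation}
Thus $h(z)=(\ee^z-1-z)/z^2$ for $z\neq0$. We have $\rho\ge(1-\eta t)^2$, with equality when $\eta=L$.

\subsection{The proximal gradient algorithm}

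We study the problem
$$\min_{x\in\RR^n}\ \varphi(x):=f(x)+g(x),\qquad f\in\cF^{1,1}_L(\RR^n),\quad g\in\Gamma_0(\RR^n),$$
and always assume that the minimum is attained. With $\prox_{tg}(x):=\arg\min_u\{tg(u)+\frac12\|u-x\|^2\}$, one PG step and the proximal gradient are
$$x^+:=\prox_{tg}(x-t\nabla f(x)),\qquad \cG_t(x):=t^{-1}(x-x^+).$$
The iterates are $x_{k+1}=x_k^+$. The optimality condition of the proximal step reads
\begin{equation}\label{eq:sub}
\cG_t(x)-\nabla f(x)\in\partial g(x^+).
\end{equation}
The generalized PL inequality of \cite{zz}, called the RPL inequality in \cite{kjh}, is
\begin{equation}\label{eq:PL}
\tfrac12\|\cG_t(x)\|^2\ge\eta\,(\varphi(x)-\min\varphi)\qquad\text{for all }x\in\dom\varphi .
\end{equation}
For $t\le1/L$, the classic descent lemma \cite[Lemma 2.3]{bt} gives
\begin{equation}\label{eq:descent}
\tfrac t2\|\cG_t(x)\|^2\le\varphi(x)-\varphi(x^+)\le\varphi(x)-\min\varphi .
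\end{equation}
Hence \eqref{eq:PL} forces $\eta t\le1$, unless $\varphi$ is constant on its domain. In particular, the assumption $\eta\le L$ is no restriction when $t=1/L$.

Replacing $(f,g,\eta,t)$ by $(f/L,g/L,\eta/L,Lt)$ preserves the iterates, the inequality \eqref{eq:PL} and the number $\rho$. In the proofs we may therefore take $L=1$.

\subsection{Three lemmas}

The upper bound uses the first two lemmas, and the lower bound uses the third.

\begin{lemma}[Theorem 4, \cite{thg17}]\label{lem:interp}
If $f\in\cF^{1,1}_L(\RR^n)$, then for all $x,y\in\RR^n$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .$$
\end{lemma}

\begin{lemma}\label{lem:res}
Let $f\in\cF^{1,1}_L(\RR^n)$ and $g\in\Gamma_0(\RR^n)$ with $g\ge0$. Then for all $y\in\dom g$,
$$\tfrac12\|\cG_t(y)\|^2\le\tfrac12\|\nabla f(y)\|^2+\frac{g(y)}t .$$
\end{lemma}

\begin{proof}
Put $v=\cG_t(y)-\nabla f(y)$. By \eqref{eq:sub} and $g(y^+)\ge0$,
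\[
g(y)\ge\langle v,y-y^+\rangle=t\langle v,\cG_t(y)\rangle=\tfrac t2\big(\|\cG_t(y)\|^2-\|\nabla f(y)\|^2+\|v\|^2\big).\qedhere
\]
\end{proof}

The next lemma describes a plane curve $(a(s),b(s))$, which will serve as the path of the negative gradient during one worst-case step.

\begin{lemma}\label{lem:curve}
Let $0<\eta<1$, $\delta=1-\eta$ and $\sigma=\eta/\delta$. For $s\in[0,1]$, put
$$a(s)=1-\sigma(\ee^{\delta s}-1),\qquad w(s)=s+a(s)-1,\qquad b(s)=\sqrt{1-2\sigma w(s)-a(s)^2}.$$
\begin{enumerate}
\item[(i)] On $(0,1]$ we have $0<a<1$, and $b$ is well defined and positive. The function $w$ is strictly increasing, and $w(0)=b(0)=0$.
\item[(ii)] The function $\beta$ defined on $[0,w(1)]$ by $\beta(w(s))=b(s)$ is convex and continuously differentiable. Its slope $m(s):=\beta'(w(s))$ is positive.
\item[(iii)] On $[0,1]$ we have
$$a+mb=1,\qquad a^2+b^2\le a,\qquad 0\le am-b\le\frac{\sigma}{m}.$$
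\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $a$ decreases strictly from $1$ to $a(1)=(1-\eta\ee^{\delta})/\delta$, which is positive because $(1-\delta)\ee^\delta<1$. Differentiation gives
\begin{equation}\label{eq:ode}
a'=\delta a-1,\qquad w'=\delta a,\qquad (1-2\sigma w-a^2)'=2\delta a(1-a).
\end{equation}
Since $w$ and $1-2\sigma w-a^2$ vanish at $0$, part (i) follows.

(ii) For $s>0$, \eqref{eq:ode} gives $m=b'/w'=(1-a)/b>0$. As $s\to0$, we have $1-a\sim\eta s$ and $b^2\sim\delta\eta s^2$, so $m\to\sqrt\sigma$. Thus $\beta$ is $C^1$ on the closed interval, with $m(0)=\sqrt\sigma$. For $s>0$,
$$m'=\frac{1-\delta a(1+m^2)}{b}=\frac{H}{b^3},\qquad H:=(1-\delta a)b^2-\delta a(1-a)^2 .$$
We have $H(0)=0$, and \eqref{eq:ode} yields
$$H'=\delta(1-\delta a)\big(b^2+(1-a)^2\big)\ge0 .$$
Hence $H\ge0$. This shows that $\beta$ is convex, and also that
\begin{equation}\label{eq:am}
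a(1+m^2)\le 1/\delta=1+\sigma .
\end{equation}

(iii) By continuity it suffices to consider $s>0$. The identity $a+mb=1$ was obtained above. Together with \eqref{eq:am}, it gives $m(am-b)=a(1+m^2)-1\le\sigma$. The two remaining inequalities both say that
$$P:=b(am-b)=a-a^2-b^2=a-1+2\sigma w$$
is nonnegative. The derivative $P'=(1+\eta)a-1$ is decreasing, so $P$ is concave. Moreover, $P(0)=0$ and, since $w(1)=a(1)$,
$$P(1)=\frac{(1+\eta)(1-\eta\ee^\delta)}{\delta^2}-1=\frac{\eta}{\delta^2}\big(2+\delta-(2-\delta)\ee^\delta\big).$$
This is nonnegative because $\ln\frac{2+\delta}{2-\delta}=2\operatorname{artanh}\frac\delta2\ge\delta$. Therefore $P\ge0$ on $[0,1]$.
\end{proof}

\section{Main results and implications}

We first prove that $\rho$ is a contraction factor, and then that it is attained for any prescribed number of steps. Afterwards we compare it with the known rates and draw two further consequences.

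\subsection{Main results}

\begin{theorem}\label{thm:upper}
Let $\varphi=f+g$ with $f\in\cF^{1,1}_L(\RR^n)$ and $g\in\Gamma_0(\RR^n)$. Let $0<t\le1/L$, and suppose that \eqref{eq:PL} holds with $0<\eta\le L$. Then for every $x\in\dom\varphi$,
$$\varphi(x^+)-\min\varphi\le\rho\,(\varphi(x)-\min\varphi).$$
\end{theorem}

\begin{proof}
Take $L=1$ and $\min\varphi=0$, and put $\delta=1-\eta$ and $p=\cG_t(x)$. By \eqref{eq:sub}, the affine function $g(x^+)+\langle p-\nabla f(x),\,\cdot-x^+\rangle$ is a minorant of $g$. Subtracting it from $g$ and adding it to $f$ changes neither $\varphi$ nor $\cG_t$. So we may assume that
$$g\ge0,\qquad g(x^+)=0,\qquad\nabla f(x)=p .$$
For $s\in[0,t]$, let $y_s=x-sp$ and $D(s)=f(x)-f(y_s)$. Then $y_t=x^+$ and $D'(s)=\langle\nabla f(y_s),p\rangle$. Convexity gives $g(y_s)\le(1-s/t)g(x)$, so $y_s\in\dom\varphi$.

Lemma \ref{lem:interp} states that $-D(s)\ge-s\|p\|^2+\frac12\|\nabla f(y_s)-p\|^2$, that is,
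$$D'(s)\ge D(s)+\big(\tfrac12-s\big)\|p\|^2+\tfrac12\|\nabla f(y_s)\|^2 .$$
By Lemma \ref{lem:res} and \eqref{eq:PL} at $y_s$,
$$\tfrac12\|\nabla f(y_s)\|^2\ge\eta\varphi(y_s)-\frac{g(y_s)}t=\eta\big(\varphi(x)-g(x)-D(s)\big)-\Big(\frac1t-\eta\Big)g(y_s).$$
Since $\eta t\le1$, these estimates combine to
$$D'(s)-\delta D(s)\ge\eta\varphi(x)+\big(\tfrac12-s\big)\|p\|^2-\Big[\eta+\Big(\frac1t-\eta\Big)\Big(1-\frac st\Big)\Big]g(x).$$
We multiply by $\ee^{\delta(t-s)}$ and integrate over $[0,t]$. As $D(0)=0$, we get
\begin{equation}\label{eq:int}
D(t)\ge\eta I_0\,\varphi(x)+I_1\|p\|^2-I_2\,g(x),
\end{equation}
where, after the substitution $\theta=1-s/t$ in the last integral,
$$I_0=\int_0^t\ee^{\delta(t-s)}ds,\qquad I_1=\int_0^t\big(\tfrac12-s\big)\ee^{\delta(t-s)}ds,\qquad I_2=\int_0^1\big(\eta t+(1-\eta t)\theta\big)\ee^{\delta t\theta}d\theta .$$
Because $(\frac12-s)(\ee^{\delta(t-s)}-\ee^{\delta(t-1/2)})\ge0$ for all $s$, we have $I_1\ge\ee^{\delta(t-1/2)}\,t(1-t)/2\ge0$. Because $\delta t\le1-\eta t$, we have
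$$I_2\le\int_0^1\big(\eta t+(1-\eta t)\theta\big)\ee^{(1-\eta t)\theta}d\theta=\Big[(\theta-1)\ee^{(1-\eta t)\theta}\Big]_0^1=1 .$$
Now \eqref{eq:int} and $\|p\|^2\ge2\eta\varphi(x)$ give
$$\varphi(x)-\varphi(x^+)=D(t)+g(x)\ge\eta(I_0+2I_1)\varphi(x)=2\eta\,\varphi(x)\int_0^t(1-s)\ee^{\delta(t-s)}ds .$$
The last integral equals $t-\eta t^2h(\delta t)$, since both expressions vanish at $t=0$ and solve $Y'(t)=\delta Y(t)+1-t$. Hence the right-hand side is $(1-\rho)\varphi(x)$.
\end{proof}

We turn to the lower bound. The function below is defined as the optimal value of an auxiliary convex problem, a device used for worst-case constructions by Drori \cite{drori}.

\begin{theorem}\label{thm:lower}
Let $0<\eta\le L$, $0<t\le1/L$ and $N\ge1$, and let $g=\iota_{\RR^{N+1}_+}$. There exist $f\in\cF^{1,1}_L(\RR^{N+1})$ and a non-optimal point $x_0\in\RR^{N+1}_+$ such that $\varphi=f+g$ attains its minimum, satisfies \eqref{eq:PL}, and has PG iterates with
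$$\varphi(x_k)-\min\varphi=\rho^k\,(\varphi(x_0)-\min\varphi),\qquad\|\cG_t(x_k)\|^2=\rho^k\,\|\cG_t(x_0)\|^2,\qquad k=1,\dots,N.$$
\end{theorem}

\begin{proof}
If $\eta=L$, take $f=\frac\eta2\|\cdot\|^2$ and any nonzero $x_0\ge0$. From now on, let $L=1$ and $\eta<1$. We use the notation of Lemma \ref{lem:curve} and put
$$A=a(t),\qquad B=b(t),\qquad W=w(t).$$
These numbers are positive. Since $W=\delta\big(t-\eta t^2h(\delta t)\big)$, the definitions and Lemma \ref{lem:curve}(iii) give
\begin{equation}\label{eq:AB}
\rho=1-2\sigma W=A^2+B^2\le A<1,\qquad W=t+A-1,\qquad B\beta'(W)=1-A .
\end{equation}
Write $\lambda=\sqrt\rho$.

\medskip\noindent\emph{Step 1: the function.}
Let $e_0,\dots,e_N$ be the standard basis of $\RR^{N+1}$, and define the nonnegative vectors
$$u_0=e_0,\qquad u_{j+1}=Au_j+B\lambda^je_{j+1}\quad(0\le j<N).$$
By induction, $u_j\in\operatorname{span}\{e_0,\dots,e_j\}$ and $\|u_j\|=\lambda^j$. Furthermore,
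\begin{equation}\label{eq:u}
\langle u_j,u_i\rangle=A^{j-i}\rho^i\quad(i\le j),\qquad\langle u_j,e_{i+1}\rangle=B\lambda^iA^{j-i-1}\quad(i<j).
\end{equation}
For $\xi=(\xi_0,\dots,\xi_N)$ in the box $\Xi=[0,W]^N\times[0,1/\sigma]$, let
$$c(\xi)=e_0+\sum_{j=0}^N\xi_ju_j+\sum_{j=0}^{N-1}\lambda^j\beta(\xi_j)e_{j+1},\qquad
\ell(\xi)=\frac1{2\sigma}-\sum_{j=0}^N\rho^j\xi_j+\frac\sigma2\rho^N\xi_N^2,$$
and define
\begin{equation}\label{eq:f}
f(x)=\min_{\xi\in\Xi}\Big\{\ell(\xi)+\tfrac12\big\|(c(\xi)-x)_+\big\|^2\Big\}.
\end{equation}
The function $\ell$ and all coordinates of $c$ are convex and continuous, and $\Xi$ is compact. Hence
$$\omega(y):=\inf\{\ell(\xi):\xi\in\Xi,\ c(\xi)\le y\}$$
belongs to $\Gamma_0(\RR^{N+1})$, and $f(x)=\min_y\{\omega(y)+\frac12\|y-x\|^2\}$ is its Moreau envelope. Such an envelope is convex and $1$-smooth, with gradient $x-\prox_\omega(x)$; see \cite[Chapter 12]{bc}. If $\xi$ is any minimizer in \eqref{eq:f}, then $\prox_\omega(x)=\max\{c(\xi),x\}$. Therefore $f\in\cF_1^{1,1}(\RR^{N+1})$ and
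$$\nabla f(x)=-q,\qquad\text{where }q:=(c(\xi)-x)_+\ge0 .$$
In particular, $x\ge0$ implies $x-t\nabla f(x)\ge0$, so that
\begin{equation}\label{eq:G}
\cG_t(x)=-q\qquad\text{for all }x\in\RR^{N+1}_+ .
\end{equation}

On $\Xi$, the function $\ell$ is nonincreasing in each variable. As $2\sigma W=1-\rho$, it vanishes at $\xi^*=(W,\dots,W,1/\sigma)$. Thus $f\ge0$ and $f(c(\xi^*))=0$. Since $c(\xi^*)\ge0$, the minimum of $\varphi$ is attained and equals $0$.

The objective in \eqref{eq:f} is convex and $C^1$ in $\xi$, with partial derivatives
\begin{equation}\label{eq:d}
d_j=\langle q,u_j\rangle+\lambda^j\beta'(\xi_j)\langle q,e_{j+1}\rangle-\rho^j\quad(j<N),\qquad d_N=\langle q,u_N\rangle-\rho^N(1-\sigma\xi_N).
\end{equation}
So $\xi\in\Xi$ is a minimizer if and only if, for every $j$,
\begin{equation}\label{eq:kkt}
d_j\le0\ \text{ if }\xi_j>0,\qquad\text{and}\qquad d_j\ge0\ \text{ if }\xi_j<\xi_j^* .
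\end{equation}

\medskip\noindent\emph{Step 2: the iterates.}
For $0\le k\le N$, let $x_k=t\sum_{j<k}u_j$. We claim that at $x=x_k$, a minimizer in \eqref{eq:f} is given by $\xi_j=W$ for $j<k$ and $\xi_j=0$ for $j\ge k$. For this $\xi$, \eqref{eq:AB} gives
$$c(\xi)=u_0+\sum_{j<k}\big(Wu_j+B\lambda^je_{j+1}\big)=u_0+\sum_{j<k}\big(tu_j+u_{j+1}-u_j\big)=x_k+u_k,$$
so $q=u_k$. By \eqref{eq:AB} and \eqref{eq:u},
\begin{align*}
d_j&=\rho^j\big(A^{k-j}+(1-A)A^{k-j-1}-1\big)=\rho^j\big(A^{k-j-1}-1\big)\le0&&(j<k),\\
d_j&=\rho^k\big(A^{j-k}-\rho^{j-k}\big)\ge0&&(k\le j\le N).
\end{align*}
Thus \eqref{eq:kkt} holds, which proves the claim. By \eqref{eq:G}, $\cG_t(x_k)=-u_k$. Hence $x_0=0,x_1,\dots,x_N$ are the PG iterates, and
$$\|\cG_t(x_k)\|^2=\rho^k,\qquad\varphi(x_k)=\frac{\rho^k}{2\sigma}+\frac{\rho^k}2=\frac{\rho^k}{2\eta}.$$

\medskip\noindent\emph{Step 3: the PL inequality on the whole orthant.}
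Fix $x\ge0$, a minimizer $\xi$ in \eqref{eq:f}, and the corresponding $q$. Since $\varphi(x)=\ell(\xi)+\frac12\|q\|^2$ and $\sigma=\eta/(1-\eta)$, the inequality \eqref{eq:PL} at $x$ is equivalent to
\begin{equation}\label{eq:goal}
\|q\|^2\ge2\sigma\ell(\xi).
\end{equation}

Suppose first that $\xi_j=W$ for all $j<N$. Then $2\sigma\ell(\xi)=\rho^N(1-\sigma\xi_N)^2$, which is zero if $\xi_N=1/\sigma$. If $\xi_N<1/\sigma$, then $d_N\ge0$, and so $\lambda^N\|q\|\ge\langle q,u_N\rangle\ge\rho^N(1-\sigma\xi_N)$. In both cases \eqref{eq:goal} holds.

Otherwise, let $J<N$ be the first index with $\xi_J<W$, and write $\xi_J=w(s)$. In the rest of the proof, $a,b,m$ stand for $a(s),b(s),m(s)$. Define the nonnegative numbers
$$\alpha=\frac{\langle q,u_J\rangle}{\rho^J},\qquad\zeta=\frac{\langle q,e_{J+1}\rangle}{\lambda^J},\qquad
\Delta=\rho^{-J}\Big(\sum_{J<j<N}\rho^j\xi_j+\rho^N\xi_N\big(1-\tfrac\sigma2\xi_N\big)\Big).$$
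The vectors $u_J/\lambda^J$ and $e_{J+1}$ are orthonormal, and $1-2\sigma\xi_J=a^2+b^2$. Therefore
$$\|q\|^2\ge\rho^J(\alpha^2+\zeta^2),\qquad2\sigma\ell(\xi)=\rho^J(a^2+b^2-2\sigma\Delta).$$
The condition $d_J\ge0$ says that
\begin{equation}\label{eq:line}
\alpha+m\zeta\ge1=a+mb .
\end{equation}
Since $a>0$, it follows that
$$\alpha^2+\zeta^2-a^2-b^2\ge2a(\alpha-a)+2b(\zeta-b)\ge-2(am-b)(\zeta-b).$$
To prove \eqref{eq:goal}, it is thus enough to show that
\begin{equation}\label{eq:goal2}
(am-b)(\zeta-b)\le\sigma\Delta .
\end{equation}
This is clear if $\zeta\le b$, because $am-b\ge0$.

Let $\zeta>b$. Then $\langle q,e_{J+1}\rangle>0$, and $x\ge0$ gives $\langle q,e_{J+1}\rangle=\langle c(\xi)-x,e_{J+1}\rangle\le\langle c(\xi),e_{J+1}\rangle$. By \eqref{eq:u}, this means that
\begin{equation}\label{eq:excess}
0<\zeta-b\le B\sum_{j>J}A^{j-J-1}\xi_j .
\end{equation}
In particular, $\xi_j>0$ for some $j>J$. Every such $j$ has $d_j\le0$. Also, $q\ge0$ implies $\langle q,u_{i+1}\rangle\ge A\langle q,u_i\rangle$ for all $i<N$, and we have $\langle q,u_{J+1}\rangle=\rho^J(A\alpha+B\zeta)$. Hence every $j>J$ with $\xi_j>0$ satisfies
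\begin{equation}\label{eq:active}
A^{j-J-1}\rho^J(A\alpha+B\zeta)\le\langle q,u_j\rangle\le
\begin{cases}\rho^j,&j<N,\\ \rho^N(1-\sigma\xi_N),&j=N.\end{cases}
\end{equation}
We use \eqref{eq:active} twice. First, take one such $j$. Since $\rho^j\le\rho^JA^{j-J}$, we get $A\alpha+B\zeta\le A$, while \eqref{eq:line} gives $A\le A\alpha+Am\zeta$. As $\zeta>0$, we conclude that $B\le Am$. Together with $\alpha\ge0$ and \eqref{eq:line}, this yields
$$A\alpha+B\zeta\ge\frac Bm(\alpha+m\zeta)\ge\frac Bm .$$
Second, multiply \eqref{eq:active} by $\rho^{-J}\xi_j$ and sum over all such $j$. With \eqref{eq:excess}, we obtain
$$\Delta\ge(A\alpha+B\zeta)\sum_{j>J}A^{j-J-1}\xi_j\ge\frac Bm\sum_{j>J}A^{j-J-1}\xi_j\ge\frac{\zeta-b}m .$$
Since $am-b\le\sigma/m$ by Lemma \ref{lem:curve}(iii), the inequality \eqref{eq:goal2} follows.
\end{proof}

By the two theorems, for $0<\eta\le L$ and $0<t\le1/L$, the largest value of
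$$\frac{\varphi(x_N)-\min\varphi}{\varphi(x_0)-\min\varphi}$$
over all dimensions, all convex composite problems satisfying \eqref{eq:PL} and all non-optimal $x_0\in\dom\varphi$ is exactly $\rho^N$. Analyzing several steps together therefore cannot improve the dimension-free bound.

\subsection{Implications}

The first consequence places $\rho$ between the two previously known bounds.

\begin{corollary}\label{cor:compare}
For $0<\eta<L$ and $0<t\le1/L$,
$$(1-\eta t)^2<\rho<\frac{1-\eta t}{1+\eta t}.$$
\end{corollary}

\begin{proof}
Let $z=(L-\eta)t$, so that $0<z\le1-\eta t$. The three quantities have the form $1-2\eta t+2\eta^2t^2C$, with $C=\frac12$, $C=h(z)$ and $C=\frac1{1+\eta t}$, respectively. Since $(i+2)!\ge2^{i+1}$, with strict inequality for $i\ge1$, we have
\[
\frac12<h(z)<\sum_{i\ge0}\frac{z^i}{2^{i+1}}=\frac1{2-z}\le\frac1{1+\eta t}.\qedhere
\]
\end{proof}

\begin{remark}
Thus Theorem \ref{thm:upper} strictly improves the PG rate of \cite{zz} and \cite[Theorem 7(1)]{kjh} whenever $\eta<L$. For $t=1/L$ and $r=\eta/L$, the leading terms compare as follows.
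\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $r\to0$ & $r=1/2$ & $r\to1$\\ \hline
upper bound of \cite{zz,kjh} & $1-2r+2r^2$ & $0.3333\ldots$ & $(1-r)/2$\\
exact rate $\rho$ & $1-2r+2(\ee-2)r^2$ & $0.2974\ldots$ & $(1-r)/3$\\
exact rate for $g\equiv0$ \cite{ck} & $1-2r+r^2$ & $0.25$ & $(1-r)^2$
\end{tabular}
\end{center}
For ill-conditioned problems, only the second-order term of the earlier bound can be improved. For well-conditioned problems, that bound has the correct order, and the quadratic order of the smooth case is out of reach.
\end{remark}

\begin{remark}
By \eqref{eq:G}, the projection never changes a step in the example of Theorem \ref{thm:lower}. The constraint only determines where the PL inequality is required. Hence the rate $(1-\eta t)^2$ of \cite[Theorem 3.1]{ck} for gradient descent fails, even for convex $f$, if the PL inequality is assumed only on a closed convex set that contains a global minimizer and is invariant under the gradient step.
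\end{remark}

For $\mu$-strongly convex $f$ and $t\le1/L$, the main theorem of \cite{zz} says that the proximal gradient norm contracts by the factor $1-\mu t$. Under \eqref{eq:PL}, its exact asymptotic rate is $\sqrt\rho$, which exceeds $1-\eta t$ when $\eta<L$.

\begin{corollary}
Let $0<\eta\le L$, $0<t\le1/L$ and $N\ge1$. Let $R_N$ be the supremum of $\|\cG_t(x_N)\|/\|\cG_t(x_0)\|$ over all $n$, all $f\in\cF^{1,1}_L(\RR^n)$ and $g\in\Gamma_0(\RR^n)$ satisfying \eqref{eq:PL}, and all non-optimal $x_0\in\dom\varphi$. Then
$$\rho^{N/2}\le R_N\le\frac{\rho^{N/2}}{\sqrt{\eta t}} .$$
In particular, $R_N^{1/N}\to\sqrt\rho$ as $N\to\infty$.
\end{corollary}

\begin{proof}
The lower bound is part of Theorem \ref{thm:lower}. For the upper bound, apply \eqref{eq:descent}, Theorem \ref{thm:upper} and \eqref{eq:PL} in turn:
\[
\frac t2\|\cG_t(x_N)\|^2\le\varphi(x_N)-\min\varphi\le\rho^N(\varphi(x_0)-\min\varphi)\le\frac{\rho^N}{2\eta}\|\cG_t(x_0)\|^2 .\qedhere
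\]
\end{proof}

The last consequence concerns performance estimation \cite{dt,thg17}. This technique bounds a worst case by the value of a finite semidefinite program, and it has been applied under PL inequalities in \cite{adz,kjh,rht,hl}.

\begin{corollary}
Let $L,\eta,t$ be algebraic numbers with $0<\eta<L$ and $0<t\le1/L$, and let $N\ge1$. Then the exact $N$-step rate $\rho^N$ is transcendental. Consequently, it is not the optimal value of any finite semidefinite program with real algebraic data.
\end{corollary}

\begin{proof}
The number $(L-\eta)t$ is algebraic and nonzero, so $\ee^{(L-\eta)t}$ is transcendental by Lindemann's theorem \cite[Chapter 1]{baker}. By \eqref{eq:rho}, so are $\rho$ and $\rho^N$. On the other hand, by the Tarski--Seidenberg theorem \cite{bcr}, the objective values attained by such a program form a semialgebraic subset of $\RR$ defined by polynomials with algebraic coefficients. The supremum and infimum of this set are algebraic whenever they are finite.
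\end{proof}

\begin{remark}
Adding finitely many auxiliary points or strengthened inequalities with algebraic coefficients therefore cannot make the relaxation of \cite{kjh} exact in this range. A sequence of such relaxations may still converge to $\rho^N$.
\end{remark}

\begin{remark}
Three cases lie outside our exactness statements. If $L<\eta\le1/t$, Theorem \ref{thm:upper} applies with $\eta$ in place of $L$ and gives the factor $(1-\eta t)^2$, which we do not claim to be sharp. For $1/L<t<2/L$, the estimate $I_2\le1$ is no longer available; upper bounds for these steps are given in \cite{kjh}. Finally, our example uses $N+1$ dimensions for $N$ steps, and the worst asymptotic rate in a fixed dimension is not determined here.
\end{remark}

\end{document}
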